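# A short convergence proof for alternated inertial algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Qin and Wang stated weak convergence theorems for four alternated inertial relaxed CQ algorithms. Their setting is a consistent split feasibility problem in real Hilbert spaces, defined by convex functions whose subdifferentials are bounded on bounded sets. We treat all four algorithms by one short argument. It proves their first three theorems in full, with larger parameter ranges for the first two. For the fourth algorithm it gives weak convergence of the even iterates, and of the whole sequence if the inertial parameters stay away from $-1$ or the space is finite-dimensional. A counterexample with inertial parameter $-1$, which uses the freedom to choose subgradients, shows that the fourth theorem is false without some restriction.

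**Keywords** Split feasibility problem · CQ method · Projection and contraction method · Alternated inertial method · Fejér monotonicity

**Mathematics Subject Classification (2010)** 47J20 · 47J25 · 65K15

## 1 Introduction

This paper aims to simplify the convergence theory of the algorithms of Tan, Qin and Wang [1]. Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$. The split feasibility problem (SFP) of Censor and Elfving [2] asks for a point of

$$\Gamma:=\{x\in C\mid Ax\in Q\}.$$

Four algorithms for the SFP are proposed in [1], and Theorems 3.1–3.4 there assert their weak convergence. The proofs use nine lemmas, including a separate descent estimate for each algorithm. Under the standing assumptions of [1], recalled in Section 3, we contribute the following.

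(i) We prove [1, Theorems 3.1–3.3] by a single argument with two short lemmas. The only outside tools are basic properties of projections and Opial's lemma.

(ii) We replace the four parameter conditions of [1] by one condition that each of them implies.

(iii) The same argument proves [1, Theorem 3.4] when the inertial parameters stay away from $-1$ or $\dim\mathcal H_1<\infty$. It proves convergence of the even iterates in all cases. We show that the unrestricted statement is false.

Section 2 reviews earlier work and lists the tools. Section 3 contains the whole convergence proof. Section 4 gives the counterexample, which the proof does not use, and Section 5 concludes.

## 2 Background and preliminaries

### 2.1 Background

Byrne's CQ algorithm [3] is the iteration $x_{n+1}=P_C(x_n-\lambda A^*(\mathrm{Id}-P_Q)Ax_n)$. Yang [4] replaced $C$ and $Q$ by half-spaces built from subgradients, and Xu [5] analyzed both methods in Hilbert spaces. We identify weak cluster points by their standard argument. To avoid computing $\|A\|$, Qu and Xiu [6] combined a line search with an extragradient step [7]. Dong et al. [8] studied projection and contraction steps for the SFP and the choice of their length.

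Alternated inertia, in which one extrapolates at every second iteration, is due to Mu and Peng [9]. Shehu and Gibali [10] and Dong et al. [11] applied it to the SFP in finite dimensions. The algorithms of [1] extend theirs by relaxation, non-monotone step sizes and two different step sizes per iteration. We know of no earlier proof of the theorems of [1] besides the one given there.

Our argument combines two existing ideas.

- Iutzeler and Hendrickx [12, Section 3.3] observed that alternated inertia amounts to alternated relaxation. Their convergence result concerns one fixed averaged operator on $\mathbb R^N$, so it does not cover the algorithms of [1].
- He and his coauthors [13–15] showed that a projection step for a monotone variational inequality supplies two "geminate" directions that admit the same step length. They also compared the resulting methods with the extragradient method. Inequality (3.5) below, and the completion of the square after it, adapt their computation.

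This suggests a question: *can one estimate handle all four algorithms, together with their relaxation and inertia?* It can. We regard the extragradient steps as projection and contraction steps of conservative length, and we estimate the step for all admissible relaxation factors at once. We then follow the extrapolated points $w_n$ instead of the iterates $x_n$.

### 2.2 Preliminaries

We write $\rightharpoonup$ for weak convergence. If $D$ is a nonempty closed convex subset of a Hilbert space, the projection $P_D$ satisfies

$$\langle x-P_Dx,\,v-P_Dx\rangle\le0\qquad\text{for all }v\in D. \tag{2.1}$$

Both $P_D$ and $\mathrm{Id}-P_D$ are firmly nonexpansive, hence monotone and nonexpansive [16, Theorem 3.16, Proposition 4.16, Corollary 4.18]. A sequence $\{u_n\}$ is *Fejér monotone* with respect to a set $S$ if $\|u_n-p\|$ is nonincreasing for each $p\in S$.

**Lemma 2.1** (Opial [17]; see [16, Lemma 2.47]) *Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\|u_n-p\|$ converges for each $p\in S$ and that all weak sequential cluster points of $\{u_n\}$ lie in $S$. Then $\{u_n\}$ converges weakly to a point of $S$.*

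## 3 Iterative methods and their convergence analysis

We keep the standing assumptions of [1].

**(A1)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and everywhere subdifferentiable.

**(A2)** $\partial c$ and $\partial q$ are bounded on bounded sets.

**(C1)** $\Gamma\ne\emptyset$.

**(C2)** $\lambda_1>0$, $\mu\in(0,1)$, $\xi_n\ge1$, $\rho_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\rho_n<\infty$.

By (A1), $c$ and $q$ are suprema of continuous affine functions, so they are weakly lower semicontinuous.

### 3.1 Four adaptive algorithms in one scheme

Methods I–IV below are Algorithms 3.1–3.4 of [1], in that order. They have parameters $\alpha,\beta,\tau>0$ and use the step sizes $s_n,t_n$ in Table 1. The constants $\nu,\kappa,\Omega$ appear only in the analysis.

**Table 1** The four methods

| Method | $s_n$ | $t_n$ | $\nu$ | $\kappa$ | $\Omega$ |
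|---|---|---|---|---|---|
| I | $\lambda_n$ | $\beta$ | $\mu$ | $\beta(1+\nu^2)$ | $2-\kappa/2$ |
| II | $\beta\lambda_n$ | $1/\beta$ | $\beta\mu$ | $(1+\nu^2)/\beta$ | $2-\kappa/2$ |
| III | $\beta\lambda_n$ | $\tau\varphi_n$ | $\beta\mu$ | $\tau$ | $2/\kappa$ |
| IV | $\beta\lambda_n$ | $\tau\varphi_n/\beta$ | $\beta\mu$ | $\tau/\beta$ | $2-\kappa/2$ |

**Algorithm 3.1** (Methods I–IV) Choose $x_0,x_1\in\mathcal H_1$. For $n=1,2,\dots$ perform the following steps.

*Step 1.* Put $w_n=x_n$ for even $n$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$ for odd $n$. Choose $\eta_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

$$C_n=\{x\mid c(w_n)+\langle\eta_n,x-w_n\rangle\le0\},\qquad Q_n=\{y\mid q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\}.$$

*Step 2.* With $F_n=A^*(\mathrm{Id}-P_{Q_n})A$, compute $y_n=P_{C_n}(w_n-s_nF_nw_n)$. Put

$$e_n=w_n-y_n,\qquad r_n=(\mathrm{Id}-P_{Q_n})Ay_n,\qquad d_n=e_n-s_n(F_nw_n-F_ny_n),$$

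$$\Delta_n=\langle d_n,e_n\rangle+s_n\|r_n\|^2,\qquad \varphi_n=\Delta_n/\|d_n\|^2\quad(\varphi_n=1\text{ if }d_n=0).$$

*Step 3.* Compute $z_n=w_n-t_nd_n$ in Method III, and $z_n=P_{C_n}(w_n-t_ns_nF_ny_n)$ in the other methods.

*Step 4.* Compute $x_{n+1}=(1-\alpha)w_n+\alpha z_n$ and

$$\lambda_{n+1}=\min\left\{\frac{\mu\|e_n\|}{\|F_nw_n-F_ny_n\|},\ \xi_n\lambda_n+\rho_n\right\}, \tag{3.1}$$

where the quotient is read as $+\infty$ if its denominator vanishes.

The stopping test of [1] is discussed in Remark 3.2. The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. Each $F_n$ is monotone and Lipschitz continuous with constant $L:=\|A\|^2+1$.

We impose one further condition.

**(P)** $\nu<1$, $\ -1\le\theta_n\le\theta$, and $\bar\omega:=\alpha\max\{1,1+\theta\}<\Omega$.

**Remark 3.1** Conditions (C3)–(C6) of [1], imposed there on Methods I–IV respectively, each imply (P). All of them give $\nu<1$, and the first three require $0\le\theta_n\le\theta$. After rearranging their bounds on $\theta$, we obtain the last inequality of (P) as follows.

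- (C3) gives $\alpha(1+\theta)<1+\frac12(\min\{\beta,2-\beta\}-\beta\mu)\le2-\frac{\beta(1+\nu)}2<\Omega$.
- (C4) gives $\alpha(1+\theta)<1+\frac12(\min\{\frac1\beta,2-\frac1\beta\}-\mu)\le2-\frac{1+\nu}{2\beta}<\Omega$.
- (C5) gives $\alpha(1+\theta)<2/\tau=\Omega$.
- (C6) requires $\alpha\in(0,1]$, $\tau/2<\beta<1/\mu$ and $-1\le\theta_n\le\theta<0$. Hence $\bar\omega\le1<2-\frac\tau{2\beta}=\Omega$.

### 3.2 One proof for the four algorithms

In this subsection (A1), (A2), (C1), (C2) and (P) are in force. The first lemma collects what we need about the step sizes.

**Lemma 3.1** *There is $\delta>0$ such that $\Delta_n\ge\delta(\|e_n\|^2+\|r_n\|^2)$ and $\varphi_n>0$ for all large $n$. Moreover, $\liminf t_n>0$ and $\limsup t_n/\varphi_n\le\kappa$.*

*Proof* By (3.1) and induction, $\lambda_n\ge m:=\min\{\lambda_1,\mu/L\}$. Hence $\lambda_{n+1}/\lambda_n\le\xi_n+\rho_n/m$. The sequence $\log\lambda_n$ is thus bounded below, and its increments are at most the summable numbers $\xi_n-1+\rho_n/m$, so it converges. Therefore $s_n$ has a positive limit and $\nu_n:=\mu s_n/\lambda_{n+1}\to\nu<1$.

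The vector $g=e_n-d_n$ satisfies $\|g\|\le\nu_n\|e_n\|$ by (3.1), and $\langle g,e_n\rangle\ge0$ by monotonicity. The first fact gives $\langle d_n,e_n\rangle\ge(1-\nu_n)\|e_n\|^2$, which yields $\delta$. Once $\nu_n<1$, the two facts give

$$(1+\nu_n^2)\langle d_n,e_n\rangle-\|d_n\|^2=(1-\nu_n^2)\langle g,e_n\rangle+\nu_n^2\|e_n\|^2-\|g\|^2\ge0,$$

and so

$$\varphi_n\ge1/(1+\nu_n^2). \tag{3.2}$$

The claims about $t_n$ now follow from Table 1. □

The second lemma is the common descent estimate. Put $h_n:=w_n-z_n$.

**Lemma 3.2** *For each $\omega\in(0,\Omega)$ there are $\varepsilon>0$ and $N$ such that, for all $n\ge N$ and $p\in\Gamma$,*

$$2\langle h_n,w_n-p\rangle-\omega\|h_n\|^2\ge\varepsilon(\|e_n\|^2+\|r_n\|^2). \tag{3.3}$$

*Proof* We drop the index $n$ except on sets. Apply (2.1) to $C_n$, noting that $w-sFw-y=d-sFy$, and then to $Q_n$, which contains $Ap$. For $v\in C_n$ this gives

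$$s\langle Fy,v-y\rangle\ge\langle d,v-y\rangle,\qquad \langle Fy,y-p\rangle=\langle r,Ay-Ap\rangle\ge\|r\|^2. \tag{3.4}$$

Adding $s$ times the second inequality to the first, we get

$$s\langle Fy,v-p\rangle\ge\Delta-\langle d,w-v\rangle\qquad\text{for all }v\in C_n. \tag{3.5}$$

Let $n$ be large, so that $t,\varphi>0$ and $\Delta\ge0$. Denote the left side of (3.3) by $E$.

In Method III, take $v=p$ in (3.5) to get $\langle d,w-p\rangle\ge\Delta$. Since $h=td$,

$$E\ge2t\Delta-Kt^2\|d\|^2\qquad\text{with }K=\omega.$$

In the other methods, (2.1) for the projection defining $z$, followed by (3.5) with $v=z$, gives $\langle h,z-p\rangle\ge ts\langle Fy,z-p\rangle\ge t\Delta-t\langle d,h\rangle$. Since $w-p=h+(z-p)$ and $\omega<2$, completing the square yields

$$E\ge2t\Delta+(2-\omega)\|h\|^2-2t\langle d,h\rangle\ge2t\Delta-Kt^2\|d\|^2\qquad\text{with }K=\frac1{2-\omega}.$$

In both cases $\omega<\Omega$ means that $K\kappa<2$. Since $\|d\|^2\le\Delta/\varphi$, we have $E\ge(2-Kt/\varphi)\,t\Delta$, and Lemma 3.1 gives (3.3). □

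**Theorem 3.1** *Assume (A1), (A2), (C1), (C2) and (P), and let $\{x_n\}$ be generated by any of Methods I–IV.*

(a) *From some index on, $\{w_n\}$, and hence $\{x_{2k}\}$, is Fejér monotone with respect to $\Gamma$. Moreover, $x_{2k}\rightharpoonup x^*$ for some $x^*\in\Gamma$.*

(b) *If $\liminf\theta_{2k+1}>-1$ or $\dim\mathcal H_1<\infty$, then $x_n\rightharpoonup x^*$.*

*Proof* (a) We have $x_{n+1}=w_n-\alpha h_n$, and $x_n=w_n$ for even $n$. Step 1 therefore gives

$$w_{n+1}=w_n-\omega_nh_n,\qquad \omega_n=\begin{cases}\alpha,&n\text{ odd},\\ \alpha(1+\theta_{n+1}),&n\text{ even},\end{cases}$$

and $0\le\omega_n\le\bar\omega$. Fix $\omega\in(\bar\omega,\Omega)$. Expanding the square and using (3.3), we obtain for $n\ge N$ and $p\in\Gamma$

$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-\omega_n\big[(\omega-\bar\omega)\|h_n\|^2+\varepsilon\|e_n\|^2+\varepsilon\|r_n\|^2\big]. \tag{3.6}$$

This proves the Fejér monotonicity, so $\{w_n\}$ is bounded and $\|w_n-p\|$ converges. It also shows that $h_n,e_n,r_n\to0$ along the odd indices, where $\omega_n=\alpha$.

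Since $y_n\in C_n$ and $Ay_n-r_n\in Q_n$,

$$c(w_n)\le\langle\eta_n,e_n\rangle,\qquad q(Aw_n)\le\langle\zeta_n,Ae_n+r_n\rangle. \tag{3.7}$$

By (A2), both right sides tend to $0$ along the odd indices. By weak lower semicontinuity, every weak sequential cluster point of $\{w_{2k+1}\}$ lies in $\Gamma$. Lemma 2.1 gives $w_{2k+1}\rightharpoonup x^*\in\Gamma$, and then $x_{2k+2}=w_{2k+1}-\alpha h_{2k+1}\rightharpoonup x^*$.

(b) We have $(1+\theta_{2k+1})(x_{2k+1}-x_{2k})=w_{2k+1}-x_{2k}\rightharpoonup0$. If $\liminf\theta_{2k+1}>-1$, it follows that $x_{2k+1}\rightharpoonup x^*$.

Finally, (3.3) and $\alpha<\omega$ give $\|x_{2k+1}-x^*\|\le\|x_{2k}-x^*\|$ for large $k$. The right side tends to $0$ if $\dim\mathcal H_1<\infty$. □

**Corollary 3.1** *Theorems 3.1, 3.2 and 3.3 of [1] hold as stated. Under the hypotheses of [1, Theorem 3.4], the even iterates converge weakly to a point of $\Gamma$. So does the whole sequence if, in addition, $\liminf\theta_{2k+1}>-1$ or $\dim\mathcal H_1<\infty$.*

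*Proof* Combine Theorem 3.1 with Remark 3.1, recalling that (C3)–(C5) require $\theta_n\ge0$. □

**Remark 3.2** In [1], Methods I–III stop when $y_n=w_n$. In that case $e_n=d_n=0$. Inequality (3.5) holds for every $n$, and with $v=p$ it gives $r_n=0$. Then $w_n\in\Gamma$ by (3.7), so a run that stops returns a solution.

**Remark 3.3** We compare the argument with that of [1].

- Lemma 3.2 replaces the four estimates in [1, Lemmas 3.2, 3.5, 3.6, 3.8]. It needs no distinction between $\beta<1$ and $\beta\ge1$.
- Inequality (3.6) replaces the two-step inertial computations in [1, Lemmas 3.3, 3.7, 3.9]. It controls all three residuals together, so none has to be recovered afterwards.
- Condition (P) is strictly weaker than (C3), (C4) and (C6). For example, Method I with $\alpha=\beta=1$ and $\mu=1/2$ may use any constant inertial parameter in $(-1,3/8)$, compared with $[0,1/4)$ under (C3). Method IV with $\alpha=\beta=\tau=1$ may use any in $(-1,1/2)$, whereas (C6) allows only negative values.

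## 4 A counterexample

Condition (C6) allows $\theta_n=-1$. The proof of [1, Lemma 3.9] deduces $x_{2k+1}-x_{2k}\to0$ from inequality (3.65) there, whose relevant terms all carry the factor $1+\theta_{2k+1}$. We show that this gap cannot be closed.

The construction turns a vector slowly through successive coordinate planes, an idea from the examples of Genel and Lindenstrauss [18] and Hundal [19]. It also exploits the known fact that subgradient projectors need not be weakly continuous; see, e.g., [20]. At certain points it selects different subgradients on two visits, as the algorithm in [1] permits.

**Proposition 4.1** *There are an infinite-dimensional SFP and a run of Method IV with $\theta_n\equiv-1$ that satisfy all hypotheses of [1, Theorem 3.4], but for which $\{x_n\}$ does not converge weakly.*

*Proof* Let $\mathcal H_1=\mathcal H_2$ have the orthonormal basis $\{b_j\}_{j\ge0}\cup\{f_k\}_{k\ge0}$, and let $A=\mathrm{Id}$. Take

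$$\alpha=\beta=\tau=1,\qquad\lambda_1=\mu=\tfrac12,\qquad\xi_n=1,\qquad\rho_n=0,\qquad\theta_n=-1.$$

Then (C2) and (C6) hold, and $w_{2k+1}=x_{2k}$. Since each $F_n$ is nonexpansive, $s_n=\lambda_n=\nu_n=\frac12$ for all $n$. Thus $\varphi_n\ge\frac45$ by (3.2).

*The path.* For $j\ge1$ put $k_j=2^j-2$ and $I_j=\{k\mid k_j\le k<k_{j+1}\}$. For $k_j\le k\le k_{j+1}$ define

$$a_k=(\cos\psi)\,b_j+(\sin\psi)\,b_{j+1},\qquad\psi=(k-k_j)\pi/2^{j+1}.$$

The definitions agree at common endpoints. Put $v_0=b_1$ and $v_{k+1}=\langle v_k,a_{k+1}\rangle a_{k+1}$. Then $v_k=\ell_ka_k$, where $\ell_k$ decreases to

$$\ell=\prod_{j\ge1}\big(\cos(\pi/2^{j+1})\big)^{2^j}>0.$$

For $k\in I_j$, the vector $v_k-v_{k+1}$ is a positive multiple of $(\sin\psi)\,b_j-(\cos\psi)\,b_{j+1}$, where $\psi\in(0,\pi/2]$ is the angle of $a_{k+1}$ in this plane. It is therefore orthogonal to $v_{k+1}$ and has nonpositive inner product with every later $v_i$. Also, these steps do not increase the $b_j$-coordinate and do not decrease the $b_{j+1}$-coordinate. Hence

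$$\langle b_j,v_k\rangle\le\ell_{k_j}\qquad\text{for all }j\ge1,\ k\ge0. \tag{4.1}$$

Put $u_k=v_k+\sum_{i\ge k}2^{-i}f_i$ and $g_k=u_k-u_{k+1}=v_k-v_{k+1}+2^{-k}f_k$. Then $g_k\to0$ and

$$\langle g_k,u_k\rangle=\|g_k\|^2\ge4^{-k},\qquad\langle g_k,u_i\rangle\le0\quad(i>k). \tag{4.2}$$

*The functions.* Choose $\gamma_k\in(0,1]$ recursively, so small that $\gamma_k\langle g_k,u_i\rangle\le\gamma_i\|g_i\|^2$ for all $i<k$. Define

$$c(x)=\sup_{k\ge0}\gamma_k\langle g_k,x\rangle,\qquad
q(x)=\sup_{j\ge1}\,2^{-k_{j+1}}\max\left\{\frac{\langle b_0+b_j,x\rangle}{\ell_{k_j}},\ \max_{k\in I_j}2^k\langle f_k,x\rangle\right\}.$$

Both are suprema of norm-bounded families of linear functionals. So they are convex and Lipschitz continuous, and they vanish at $0$. Thus (A1), (A2) and (C1) hold.

A functional that attains the supremum at a point is a subgradient there. The half-space it produces in Step 1 is the set where it is nonpositive. By (4.2) and the choice of $\gamma_k$, the $k$th functional attains $c(u_k)$. At $w_n=u_k$ we may therefore take $C_n=D_k:=\{x\mid\langle g_k,x\rangle\le0\}$, and we always do.

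Now let $k\in I_j$. At $u_k$, every expression inside the braces defining $q$ is at most $1$, by (4.1), and those with outer index below $j$ vanish. So $q(u_k)$ is attained by the functional containing $f_k$. If $k=k_j$, it is also attained by the one containing $b_0+b_j$.

*The even iterates.* Start from $x_0=x_1=u_0$. Suppose that $x_{2k}=u_k$ and let $n=2k+1$, so that $w_n=u_k$. Take $Q_n=\{x\mid\langle f_k,x\rangle\le0\}$. With $\chi=4^{-k}/\|g_k\|^2\le1$, we find

$$y_n=u_k-2^{-k-1}f_k-(1-\chi/2)g_k,\qquad\langle f_k,y_n\rangle=2^{-k-1}(\chi-1)\le0.$$

Thus $F_ny_n=0$ and $x_{2k+2}=P_{D_k}u_k=u_{k+1}$. By induction, $x_{2k}=u_k$ for all $k$, whatever subgradients are used at even $n$. In particular, $\langle b_0,x_{2k}\rangle=0$.

*The odd iterates.* Let $n=2k$ with $k=k_j$ and $j\ge2$, and take $Q_n=\{x\mid\langle b_0+b_j,x\rangle\le0\}$. Then $\|F_nw_n\|=\ell_k/\sqrt2$. Nonexpansiveness of $P_{D_k}$ gives $\|e_n\|\le\|g_k\|+\frac12\|F_nw_n\|$, so

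$$\|F_ny_n\|\ge\|F_nw_n\|-\|e_n\|\ge\frac{\ell}{2\sqrt2}-\|g_k\|.$$

The vector $F_ny_n$ is a nonnegative multiple of $b_0+b_j$, and $P_{D_k}$ preserves the $b_0$-coordinate. Hence $\langle b_0,x_{n+1}\rangle=-\varphi_n\|F_ny_n\|/(2\sqrt2)$, and

$$\limsup_{j\to\infty}\,\langle b_0,x_{2k_j+1}\rangle\le-\frac{\ell}{10}<0.$$

Since $\langle b_0,x_{2k}\rangle=0$ for all $k$, the sequence $\{x_n\}$ has no weak limit. □

In this run $w_n\notin C_n$ for every $n$, so $e_n\ne0$ and $d_n\ne0$. Neither a stopping test nor our convention for $\varphi_n$ plays a role.

## 5 Conclusions

The four algorithms of [1] satisfy the same inequality (3.3), and alternated inertia changes only the relaxation factor with which it is applied. The extrapolated points are therefore eventually Fejér monotone, and Opial's lemma gives weak convergence. This proves [1, Theorems 3.1–3.3] in full. It proves [1, Theorem 3.4] when the inertial parameters stay away from $-1$ or the space is finite-dimensional, and Proposition 4.1 shows that the unrestricted statement fails.
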